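# SUNFLOWERS OF SPANNING TREES AND THE COMPLEXITY OF CONFLICT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kabadi and Punnen showed that the existence of a conflict free spanning tree can be decided in polynomial time on a cactus, whatever the conflicts are. We identify the parameter that governs this problem on all graphs and all linear matroids. Let $\sigma$ be the largest rank of a minor with three disjoint bases, so that the cacti are the connected graphs with $\sigma=0$. For a matroid on $m$ elements that is representable over some field, we decide feasibility in time $(m/\sigma)^{O(\sigma)}m^{O(1)}$ using only independence tests. For nonnegative costs, the same algorithm returns a solution of at most twice the minimum cost. Conversely, on every single graph or matroid with $\sigma$ large, 3-SAT with $\sigma/(\log\sigma)^{O(1)}$ clauses reduces nonuniformly to the feasibility problem. Hence, if 3-SAT with $L$ clauses needs circuits of size $2^{L^{\Omega(1)}}$, feasibility on an arbitrary class of graphs is solvable in quasi-polynomial time exactly when $\sigma$ is polylogarithmic. For minor-closed classes of linear matroids we obtain a dichotomy between polynomial time and NP-hardness. Without representability, exponentially many independence tests are needed even when $\sigma\le4$.

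*Key words and phrases.* Minimum spanning tree, conflict graphs, linear matroids, 2-SAT, sunflowers, sharp thresholds.

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $m$ edges and a cost $c_e\ge0$ on each edge. Let $S$ be a set of two-element subsets of $E$, called the *conflict set*. A set of edges is *conflict free* if it includes no member of $S$. The *minimum spanning tree problem with conflict constraints* (MSTC) asks for a cheapest conflict free spanning tree, and its *feasibility problem* asks whether there is any. Both questions make sense for the bases of a matroid $M$ on $E$, and we study them in this generality. A matroid is *linear* if it is representable over some field.

Darmann, Pferschy and Schauer [5] introduced MSTC and proved it NP-hard even when the conflict graph $(E,S)$ consists of disjoint two-edge paths. Zhang, Kabadi and Punnen [18] asked what happens when the conflicts are arbitrary and $G$ is restricted instead. They answered this for a cactus, a graph in which no two cycles share an edge. There feasibility reduces to 2-SAT, while optimization remains NP-hard. They also pointed to approximability and to matroids as further directions. Later work includes exact methods [16], complexity results for particular graph classes [2], and algorithms for matroids of small rank with restricted conflict graphs [7].

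In this paper we address the question of [18] for every graph and every linear matroid. Three bases form a *sunflower* if they can be written as $K\cup B_1$, $K\cup B_2$, $K\cup B_3$ with $K,B_1,B_2,B_3$ pairwise disjoint. The sets $B_i$ are its *petals*. The *sunflower number* $\sigma=\sigma(M)$ is the largest possible size of a petal. We show that, up to logarithmic factors, $\sigma$ is the number of Boolean choices that conflict constraints on $M$ can express.

In one direction, for a linear matroid we decide feasibility and find a solution of at most twice the optimal cost in time $(m/\sigma)^{12\sigma}m^{O(1)}$ (Theorem 4). The algorithm needs no representation, but one must exist (Theorem 5).

In the other direction, let $M$ be any matroid with $\sigma$ large. A Boolean circuit that decides feasibility on this one matroid yields, with polynomial overhead, a circuit for 3-SAT with $\sigma/(\log\sigma)^{O(1)}$ clauses (Theorem 11). This statement uses no complexity hypothesis. If 3-SAT with $L$ clauses needs circuits of size $2^{L^{\Omega(1)}}$, the two theorems determine all classes of graphs on which feasibility takes quasi-polynomial time, with no closure assumption on the class (Corollary 12). For minor-closed classes of linear matroids we show that two explicit families are the only obstructions to polynomial time (Theorem 14).

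These results are modelled on the role of treewidth in constraint satisfaction, as established by Marx [12]. The closest structural work is that of Geelen and Nelson [8] on matroids with two disjoint bases. Their unavoidable minors serve for minor-closed classes, but are far too small for Theorem 11. We prove instead that a matroid with three disjoint bases has either a nearly linear number of independent three-way choices or a sharp threshold for random deletion (Theorem 9). Either one suffices to encode 3-SAT.

Section 2 gives a decomposition of linear matroids. Section 3 contains the algorithm and Section 4 the lower bound. The classifications are derived in Section 5, and Section 6 has concluding remarks.

We follow Oxley [15] for matroid terminology. We write $U_{r,n}$ for the uniform matroid of rank $r$ on $n$ elements and $kM$ for the direct sum of $k$ copies of $M$. An independence test takes unit time, and $(m/\sigma)^{\sigma}$ means $1$ when $\sigma=0$.

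## 2. The sunflower number and a decomposition

Every minor of $M$ has the form $M/K\setminus D$ with $K$ independent and $D$ coindependent. Adding $K$ to a basis of this minor gives a basis of $M$. Thus $\sigma(M)$ is the largest rank of a minor with three disjoint bases. In particular $3\sigma\le m$.

A connected graph has $\sigma=0$ exactly when it has no minor consisting of three parallel edges, that is, when it is a cactus. A spanning tree of a cactus omits exactly one edge of each cycle. We now construct classes that play the part of these cycles in any linear matroid. The greedy choice resembles the one in [8, Theorem 6.2].

**Lemma 1.** *Let $M$ be representable over a field $\mathbb F$, and let $\rho=m-r(M)$. In polynomial time, using only independence tests, one can find an integer $t\le3\sigma$ and a partition of $E$ into at most $\rho+1$ nonempty classes with the following property. There are vectors $v_e\in\mathbb F^\rho$ representing the dual $M^*$, and a subspace $W$ of dimension at most $t$, such that $v_e-v_f\in W$ whenever $e$ and $f$ are in the same class.*

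*Proof.* Fix a basis $B$. We maintain $R\subseteq B$ and disjoint sets $C_1,C_2\subseteq E-B$ such that $(B-R)\cup C_1$ and $(B-R)\cup C_2$ are bases. Initially all three sets are empty. For $i\in B-R$ and $h\in\{1,2\}$ let
$$J_h(i)=\{j\in E-B-C_1-C_2:\ (B-R-i)\cup C_h\cup\{j\}\text{ is a basis}\}.$$
As long as some $i$ admits distinct $j_1\in J_1(i)$ and $j_2\in J_2(i)$, add $i,j_1,j_2$ to $R,C_1,C_2$ respectively. The two bases we maintain form a sunflower with $B$, so $|R|\le\sigma$. At termination put $t=3|R|$.

Now for each $i\in B-R$ one of $J_1(i),J_2(i)$ has at most one element. Choose such a set and call it $J(i)$. Each $j\in E-B-C_1-C_2$ forms a class together with all $i$ such that $J(i)=\{j\}$. The remaining elements, if there are any, form one more class.

Let $[I\mid A]$ represent $M$, with the rows of $A$ indexed by $B$ and its columns by $E-B$. Then $M^*$ is represented by the rows $v_i$ of $A$, for $i\in B$, and the unit vectors $v_j$, for $j\in E-B$. Let $W$ be spanned by the $v_e$ with $e\in R\cup C_1\cup C_2$.

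Suppose $J(i)=J_h(i)$. Since $A[R,C_h]$ is nonsingular, adding a combination of the rows in $R$ to $v_i$ gives a vector $a$ that vanishes on $C_h$. For $j\in E-B-C_h$,
$$\det A[R\cup\{i\},C_h\cup\{j\}]=\pm a_j\det A[R,C_h].$$
So $J(i)$ is the support of $a$ outside $C_1\cup C_2$. If $J(i)=\emptyset$, then $v_i\in W$. If $J(i)=\{j\}$, then $v_i\in a_jv_j+W$ with $a_j\neq0$, and we replace $v_i$ by $v_i/a_j$. This rescaling preserves the represented matroid and gives the required property. $\square$

Call a class *regular* for a basis $T$ if $T$ omits exactly one of its elements.

**Lemma 2.** *Let $T$ be a basis of $M$. At most $t+1$ classes are contained in $T$. At most $t$ classes have two or more elements outside $T$, and together they have at most $2t$ such elements. Moreover, $t/3\le\sigma\le(7t+3)/2$.*

*Proof.* The $\rho$ vectors $v_e$ with $e\notin T$ are linearly independent. Within each class, subtract one of these vectors from the others. The differences are independent and lie in $W$, so
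$$\sum_{P}\max\{|P-T|-1,\,0\}\le t, \tag{1}$$
where $P$ ranges over the classes. Hence $E-T$ meets at least $\rho-t$ classes, and the assertions about $T$ follow.

Take a sunflower with petals of size $\sigma$. No element is omitted by exactly one of its three bases. So in a class that is regular for all three, they omit the same element, and the class contains no petal element. The petals therefore lie in at most $3(2t+1)$ classes. By (1), the first basis omits at most $3(2t+1)+t$ elements of these classes. It omits $2\sigma$ petal elements, so $2\sigma\le7t+3$. $\square$

In particular, the sunflower number of a linear matroid can be estimated within a constant factor in polynomial time.

## 3. Feasibility and approximation algorithm

We identify a truth assignment to variables indexed by $E$ with its set of true variables. The next lemma is the local ratio algorithm for weighted 2-SAT [1, 9]. We include the proof because we need its guarantee for a union of two solutions.

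**Lemma 3.** *Given a satisfiable 2-SAT formula and nonnegative costs, one can find in polynomial time a solution $Y$ such that $c(Y\cup T)\le2c(T)$ for every solution $T$.*

*Proof.* Maintain residual costs $c'\ge0$, initially $c$, and a partial assignment that satisfies every clause it touches. Choose an unassigned variable. For each of its two values, run unit propagation in the untouched clauses, and discard the run if it reaches a contradiction. Every solution $T$ agrees with the run that starts from its own value. So some run survives, and $T$ contains all variables made true by one of the surviving runs.

Among the surviving runs, take one whose set $F$ of true variables has least residual cost. Define a vector $\delta$ equal to $c'$ on $F$ and zero elsewhere. If a second run survives, with true set $F'$, raise $\delta$ on $F'-F$ until $\delta(F')=c'(F)$, keeping $\delta\le c'$. This is possible because $c'(F')\ge c'(F)$. Then $\delta(E)\le2c'(F)\le2\delta(T)$ for every solution $T$. Subtract $\delta$ from $c'$, extend the assignment by the chosen run, and repeat.

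The final solution $Y$ has $c'(Y)=0$. Summing over the subtracted vectors gives
$$c(Y\cup T)\le c'(T)+\sum_\delta\delta(E)\le c'(T)+2\sum_\delta\delta(T)\le2c(T).\qquad\square$$

The algorithm guesses how an optimal basis meets the classes that are not regular for it. A *guess* consists of a family $\mathcal A$ of at most $t+1$ classes and a set $X$ of at most $2t$ elements. Let $P_1,\dots,P_h$ be the classes outside $\mathcal A$ that are disjoint from $X$. The following conditions on a set $Y\subseteq E$ form a 2-SAT formula $\Phi(\mathcal A,X)$:

* $Y$ is conflict free;
* $Y$ omits at most one element of each $P_i$;
* outside $P_1\cup\dots\cup P_h$, the set $Y$ omits exactly the elements of $X$.

Let $Y$ be a solution that omits exactly one element $y_i$ of each $P_i$. It need not be a basis, so we search for a repair. Define a digraph on $Y$ with an arc $e\to f$ whenever $e\in P_i$ and $\{y_i,f\}\in S$. The arc records that replacing $e$ by $y_i$ forces $f$ out as well. For $U\subseteq Y$ put
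$$T(U)=(Y-U)\cup\{y_i:\ U\cap P_i\ne\emptyset\}.$$

**Algorithm 1: The Repair Algorithm**

```
Input: independence oracle for M, conflict set S, costs c;
compute t and the classes of Lemma 1;
for each guess (A, X) for which Φ(A, X) is satisfiable do
  find a solution Y of Φ(A, X) by Lemma 3;
  delete from Y one element of each P_i contained in Y;
  for each Z ⊆ Y with |Z| ≤ t do
    U = the set of elements reachable from Z, including Z;
    if T(U) is a conflict free basis then record it;
  end for
end for
Output: a cheapest recorded basis, or "infeasible" if there is none.
```

We show that small sets $Z$ suffice by bounding the degree of a determinant. Enumeration of this kind was used for congruence constraints by Nägele, Sudakov and Zenklusen [14]. Its analysis by polynomials is due, in that setting, to Brakensiek, Gopi and Guruswami [4].

**Theorem 4.** *For a linear matroid $M$, Algorithm 1 runs in time $(m/\sigma)^{12\sigma}m^{O(1)}$. If $M$ has a conflict free basis and the costs are nonnegative, it returns a conflict free basis of at most twice the minimum cost.*

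*Proof.* Let $\beta$ be the number of subsets of $E$ with at most $t$ elements. Since $t\le3\sigma\le m$, we have $\beta\le(m/\sigma)^{3\sigma}$. There are at most $(m+1)\beta^4$ triples $(\mathcal A,X,Z)$, which gives the running time.

Let $T^*$ be an optimal solution. Let $\mathcal A$ consist of the classes contained in $T^*$. Let $X$ consist of the elements omitted by $T^*$ from classes where it omits at least two. By Lemma 2 this is a guess. The basis $T^*$ satisfies $\Phi(\mathcal A,X)$ and omits exactly one element $x_i$ of each $P_i$. For the set $Y$ computed with this guess, put
$$F=Y-T^*=\{x_i:\ x_i\ne y_i\}.$$
For $U\subseteq F$ we have $T(U)\subseteq Y\cup T^*$. Hence $c(T(U))\le2c(T^*)$ by Lemma 3.

Call a subset of $Y$ *closed* if no arc leaves it. The set $F$ is closed. Indeed, if $x_i\in F$ and $x_i\to f$, then $f$ conflicts with $y_i\in T^*$, so $f\notin T^*$.

For every closed $U\subseteq F$, the set $T(U)$ is conflict free. As $Y$ and $T^*$ are conflict free, a conflict in $T(U)$ would join some $y_i$ with $x_i\in U$ to some $f\in Y-U$. The arc $x_i\to f$ would then leave $U$.

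Since $|X|+h=\rho$, we can form the determinant $D(z_1,\dots,z_h)$ whose columns are the $v_e$ with $e\in X$ and the vectors
$$v_{y_i}+z_i(v_{x_i}-v_{y_i}),\qquad i=1,\dots,h.$$
For $U\subseteq F$, the set $T(U)$ is a basis exactly when $D$ is nonzero at the point with $z_i=1$ for $x_i\in U$ and $z_i=0$ otherwise. Expand $D$ by multilinearity. The differences $v_{x_i}-v_{y_i}$ lie in $W$, so every term that uses more than $t$ of them vanishes. Thus $\deg D\le t$.

Choose a minimal closed $U\subseteq F$ for which $T(U)$ is a basis. One exists because $T(F)=T^*$. In the digraph induced on $U$, let $U_1,\dots,U_j$ be the strong components that no arc enters. Deleting any of them from $U$ leaves a closed set.

In $D$, substitute a single variable $u_l$ for all variables of $U_l$, for $l=1,\dots,j$. Substitute $1$ for the other variables of $U$ and $0$ for the rest. We obtain a polynomial $D'(u_1,\dots,u_j)$ of degree at most $t$. By minimality of $U$, it is nonzero at exactly one point of $\{0,1\}^j$. Therefore
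$$\sum_{u\in\{0,1\}^j}(-1)^{u_1+\dots+u_j}D'(u)\neq0 .$$
This sum vanishes for every monomial that misses a variable, so $j\le t$. Let $Z$ contain one element of each $U_l$. The set reachable from $Z$ is exactly $U$, and so the algorithm records $T(U)$. $\square$

Improving the ratio 2 would improve it for vertex cover, even when $\sigma=0$. Given a graph $H$, take one triangle for each node of $H$, with all triangles sharing a single node. Give each triangle edge costs $0,0,1$, and impose $H$ as the conflict graph on one zero-cost edge from each triangle. The optimal cost is the vertex cover number of $H$. So under the unique games conjecture no constant ratio below 2 is attainable in polynomial time, unless P = NP [11].

Representability was used only in the analysis, but it cannot be dispensed with. The proof uses the standard device of hiding one basis, as in [10].

**Theorem 5.** *A deterministic algorithm that decides feasibility for all matroids with $\sigma\le4$ needs at least $2^{m/4}$ independence tests in the worst case, for every $m\ge8$ divisible by $4$.*

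*Proof.* Let $m=2r$ and split $E$ into pairs $\{a_i,b_i\}$. Let $\mathcal Z$ be a family of transversals of the pairs, any two of which differ in at least two pairs. The $r$-sets that include at most one whole pair and are not in $\mathcal Z$ are the bases of a matroid $M_{\mathcal Z}$, a spike with its tip deleted [15, Section 1.5]. Each basis omits exactly one element from all but at most two pairs. As in Lemma 2, the petals of a sunflower lie in at most six pairs, so $\sigma\le4$.

Let $S$ consist of all sets $\{a_i,b_i\}$, $\{a_{2i-1},b_{2i}\}$ and $\{b_{2i-1},a_{2i}\}$. The conflict free $r$-sets form a family $\mathcal Z$ as above, with $2^{r/2}$ members. The instance is infeasible for $M_{\mathcal Z}$ and feasible for $M_{\mathcal Z-\{T\}}$, for each $T\in\mathcal Z$. These two matroids differ only in the independence of $T$. So on $M_{\mathcal Z}$ the algorithm must test every member of $\mathcal Z$. $\square$

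## 4. A lower bound for every matroid

In this section matroids need not be linear. For a finite set $X$, let $X_p$ be the random subset containing each element independently with probability $p$. The *nullity* of a set $X$ in a matroid is $|X|-r(X)$. Sets are *skew* if the rank of their union is the sum of their ranks.

We first show that if $kU_{2,3}$, the dual of $kU_{1,3}$, is excluded, then a small contraction reduces all short circuits to loops and parallel elements.

**Lemma 6.** *Let $k,s\ge1$ and let $N$ have no $kU_{2,3}$ minor. There is a set $Z$ with $|Z|\le ks^2$ such that every element outside $Z$ that lies in a circuit of $N$ of size at most $s$ lies in a circuit of $N/Z$ of size at most two.*

*Proof.* Put $Z_0=\emptyset$. Given $Z_i$, choose in $N/Z_i$ a maximal skew family of circuits with sizes between $3$ and $s$. Let $V_i$ be its union and put $Z_{i+1}=Z_i\cup V_i$. The restriction of $N/Z_i$ to $V_i$ is the direct sum of these circuits, and each of them contracts to $U_{2,3}$. So there are fewer than $k$ of them, and $Z=Z_s$ has at most $ks^2$ elements.

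Let $C$ be a circuit of $N$ with $|C|\le s$. The rank of $C-Z_i$ in $N/Z_i$ is nonincreasing in $i$ and initially less than $s$. Hence it is unchanged from $i$ to $i+1$ for some $i<s$. Then $C-Z_i$ and all its subsets are skew to $V_i$ in $N/Z_i$. By maximality, $C-Z_i$ includes no circuit of $N/Z_i$ of size three or more. But $C-Z_i$ is a union of circuits of $N/Z_i$. So each of its elements lies in a circuit of size at most two, and this remains true under further contraction. $\square$

The next inequality is proved by an induction of the kind introduced by Talagrand [17]. We need the fact that it does not involve the size of the ground set.

**Lemma 7.** *Let $\mathcal F$ be a nonempty family of subsets of $X$ that is closed under taking supersets, and let $d(R)=\min\{|F-R|:F\in\mathcal F\}$. For $0<p<p+\gamma<1$,*
$$\Pr[X_p\in\mathcal F]\le\exp\bigl(-8\gamma\,\mathbb E\,d(X_{p+\gamma})\bigr).$$

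*Proof.* We use induction on $|X|$, the case $X=\emptyset$ being trivial. Fix $x\in X$. Let $\mathcal F_1$ and $\mathcal F_0$ consist of the sets $R\subseteq X-x$ with $R\cup\{x\}\in\mathcal F$ and with $R\in\mathcal F$, respectively. Let $D_1\le D_0$ be the corresponding expected distances of $(X-x)_{p+\gamma}$, with $D_0=\infty$ if $\mathcal F_0$ is empty. Put $u=\min\{D_0-D_1,1\}$ and $\lambda=8\gamma$. Conditioning on whether $x$ is chosen gives
$$\mathbb E\,d(X_{p+\gamma})\le D_1+(1-p-\gamma)u .$$
By induction and then Hoeffding's lemma for a Bernoulli variable,
$$\Pr[X_p\in\mathcal F]\le e^{-\lambda D_1}\bigl(p+(1-p)e^{-\lambda u}\bigr)\le\exp\bigl(-\lambda D_1-\lambda(1-p)u+\lambda^2u^2/8\bigr).$$
Since $\lambda^2u^2/8\le\lambda\gamma u$, the result follows. $\square$

For the next two results, let $N$ be the dual of a matroid of rank $\sigma\ge1$ whose ground set is the union of three disjoint bases. Thus $N$ has $3\sigma$ elements and rank $2\sigma$. The union of any two of the three parts is independent in $N$, so
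$$r_N(X)\ge\tfrac23|X|\qquad\text{for all }X\subseteq E(N). \tag{2}$$
Given $\gamma>0$, put $s=\lceil\ln(3\sigma)/(2\gamma)\rceil$ and call a circuit *short* if it has at most $s$ elements. For $Y\subseteq E(N)$, let $\nu_Y(p)$ be the expected nullity of $Y_p$.

**Lemma 8.** *Suppose $N$ has no $kU_{2,3}$ minor. Let $Y\subseteq E(N)$, $p>0$ and $p+2\gamma\le0.9$. There is $Y'\subseteq Y$ such that $Y'_p$ is dependent with probability at most $1/(3\sigma)$, and both*
$$|Y-Y'|\le20\bigl(6(p+\gamma)\sigma+3ks^2\bigr), \tag{3}$$
$$|Y-Y'|\le20\gamma^{-2}\bigl(3\nu_Y(p+2\gamma)+4ks^2\bigr). \tag{4}$$

*Proof.* Let $R=Y_{p+\gamma}$, and let $w$ be the expected number of elements lying in short circuits of $(N|Y)/R$. For $e\in Y$, let $d_e$ be the least number of elements of $Y-e$ that must be added to $R-e$ in order to span $e$, with $d_e=\infty$ if this is impossible. Let $Y'$ consist of the $e$ with $\Pr[d_e\ge s]\ge1/2$.

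By Lemma 7, an element $e\in Y'$ is spanned by $(Y-e)_p$ with probability at most $\exp(-4\gamma s)\le(3\sigma)^{-2}$. This is trivially true if $Y-e$ does not span $e$. A union bound gives the assertion about $Y'_p$.

If $e\notin R$ and $d_e<s$, then $e$ lies in a short circuit of $(N|Y)/R$. These two events are independent. For $e\in Y-Y'$ they occur together with probability at least $1/20$. Hence $|Y-Y'|\le20w$, and it remains to bound $w$.

For each outcome $R$, apply Lemma 6 to $(N|Y)/R$ to obtain a set $Z$. Let $U$ be the union of the circuits of size at most two in $N'=(N|Y)/(R\cup Z)$. Then
$$w\le\mathbb E|U|+ks^2.$$
The rank of $U$ in $N'$ is at most $|U|/2$. Applying (2) to $U\cup R\cup Z$ gives
$$\tfrac23\bigl(|U|+|R|+|Z|\bigr)\le\tfrac12|U|+|R|+|Z|.$$
Thus $|U|\le2|R|+2|Z|$. Since $\mathbb E|R|\le3(p+\gamma)\sigma$, we obtain (3).

For (4), note that $U$ includes at least $|U|/3$ disjoint circuits of $N'$ of size at most two. Generate $Y_{p+2\gamma}$ from $R$ by adding each remaining element of $Y$ independently with probability $\gamma/(1-p-\gamma)\ge\gamma$. Each of these circuits is added in full with probability at least $\gamma^2$. If $j$ of them are added, and $X$ is their union, then
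$$r_N(R\cup X)\le|R|+|Z|+|X|-j.$$
So $Y_{p+2\gamma}$ has nullity at least $j-ks^2$. Taking expectations gives $\nu_Y(p+2\gamma)\ge\gamma^2\,\mathbb E|U|/3-ks^2$, and (4) follows. $\square$

**Theorem 9.** *For every $\epsilon\in(0,0.1]$ there is $\kappa>0$ such that, whenever $\sigma$ is sufficiently large in terms of $\epsilon$, at least one of the following holds.*

(i) *$N$ has a $kU_{2,3}$ minor with $k\ge\kappa\sigma/\log^2\sigma$.*

(ii) *There are $Y\subseteq E(N)$ and $p\in[1/2000,\,0.9]$ such that $Y_p$ is independent with probability at least $2/3$, while $Y_{p+\epsilon}$ is independent with probability at most $2^{-\kappa\sigma}$.*

*Proof.* Let $q=1/1000$. Choose an integer $J$, depending only on $\epsilon$, such that $\gamma=(0.9-q)/J$ is at most $\min\{\epsilon/3,\,q/4\}$. For $0\le j\le J$ put
$$p_j=q+j\gamma,\qquad b_j=\theta^{J-j}\sigma/4,\qquad\text{where }\theta=\gamma^2/280 .$$
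Let $k=\lfloor b_0/s^2\rfloor$. Then $k=\Omega(\sigma/\log^2\sigma)$, so we may assume that $N$ has no $kU_{2,3}$ minor. Note that $ks^2\le b_0\le\sigma/1000$.

Apply Lemma 8 to $E(N)$ with $p=q$, and call the resulting set $X$. By (3), $|X|\ge2.5\sigma$. Since $X_q$ is dependent with probability at most $1/(3\sigma)$, we have $\nu_X(p_0)\le1<b_0$. On the other hand,
$$\nu_X(p_J)\ge0.9|X|-2\sigma\ge\sigma/4=b_J.$$
Hence there is $j<J$ with $\nu_X(p_j)<b_j$ and $\nu_X(p_{j+1})\ge b_{j+1}$.

Apply Lemma 8 again, now to $X$ with $p=p_j-2\gamma\ge q/2$, and call the resulting set $Y$. Then $Y_p$ is independent with probability at least $2/3$. By (4),
$$|X-Y|\le140\gamma^{-2}b_j=b_{j+1}/2 .$$
Removing an element lowers nullity by at most one, and $p+\epsilon\ge p_{j+1}$. Therefore $\nu_Y(p+\epsilon)\ge b_{j+1}/2\ge b_0$.

The nullity of $Y_{p+\epsilon}$ is a function of at most $3\sigma$ independent choices, each of which changes it by at most one. By the bounded differences inequality [13], it is zero with probability at most
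$$\exp\bigl(-2b_0^2/(3\sigma)\bigr)=\exp\bigl(-\theta^{2J}\sigma/24\bigr).$$
This gives (ii) for a suitable $\kappa$. $\square$

To use the threshold we need the nearly linear PCP theorem of Dinur, which builds on Ben-Sasson and Sudan [3].

**Theorem 10.** [6] *There are $\eta\in(0,1)$ and a polynomial time map that takes a 3-SAT formula with $L\ge2$ clauses to one with $\ell=\ell(L)\le L(\log2L)^{O(1)}$ clauses, with the following property. Satisfiable formulas are mapped to satisfiable formulas. In the image of an unsatisfiable formula, no assignment satisfies more than $(1-\eta)\ell$ clauses.*

A *feasibility circuit* for a fixed matroid $M$ is a Boolean circuit that receives the incidence vector of a conflict set and decides whether $M$ has a conflict free basis. Gates have fan-in at most two, and size includes the inputs.

**Theorem 11.** *There are absolute constants $a$ and $\sigma_0$ with the following property. Let $M$ be any matroid with $\sigma=\sigma(M)\ge\sigma_0$, and let $2\le L\le\sigma/(\log\sigma)^a$. If $M$ has a feasibility circuit of size $z$, then satisfiability of 3-SAT formulas with $L$ clauses is decided by a circuit of size at most $L^az$.*

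*Proof.* To *bar* an element means to put it in conflict with all other elements. In a matroid of rank at least two, a barred element lies in no conflict free basis.

Consider a minor $M/K\setminus D$ with $K$ independent and $D$ coindependent. Extend a conflict set on this minor to $M$ by barring the elements of $D$. If $T$ is a conflict free basis of the minor, then $T\cup K$ is one of $M$. If $T$ is a conflict free basis of $M$, then $T-K$ is conflict free and spans the minor. So a feasibility circuit for $M$ gives one for every minor, by fixing inputs.

Let $M_0$ be a minor of rank $\sigma$ whose ground set is the union of three disjoint bases, and let $N=M_0^*$. Put $\mu=1/2000$ and apply Theorem 9 with $\epsilon=\eta\mu/3$. If $a$ and $\sigma_0$ are large enough, the number $\ell$ of Theorem 10 satisfies
$$\ell\le\kappa\sigma/\log^2\sigma\qquad\text{and}\qquad2^{3\ell-\kappa\sigma}\le1/3 .$$

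Given a formula, apply Theorem 10 and form the usual graph $H$ on the $3\ell$ occurrences of literals. Two occurrences are adjacent if they lie in the same clause or are complementary. If the formula is satisfiable, $H$ has a vertex cover of size $2\ell$. Otherwise every vertex cover has size at least $(2+\eta)\ell$.

In case (i), $M$ has an $\ell U_{1,3}$ minor. Identify its parallel classes with the clauses and use $H$ as the conflict graph. There is a conflict free basis exactly when the formula is satisfiable, and we are done.

In case (ii), treat the elements of $Y$ independently as follows. With probability $p-2\mu/3$ the element is barred. For each node of $H$, with probability $\mu/(3\ell)$ the element is labelled by that node. With the remaining probability it is left alone. Two labelled elements conflict if their labels are adjacent in $H$. Apart from those created by barring, there are no other conflicts on $M_0$.

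For a set $Q$ of nodes of $H$, let $X(Q)$ consist of the barred elements and those with a label in $Q$. We claim that $M_0$ has a conflict free basis if and only if $X(Q)$ is independent in $N$ for some vertex cover $Q$. Given such a $Q$, the complement of $X(Q)$ is conflict free and spans $M_0$. Conversely, let $T$ be a conflict free basis. The nodes that label no element of $T$ form a vertex cover $Q$. The set $X(Q)$ is disjoint from $T$ and is therefore independent in $N$.

For fixed $Q$, the set $X(Q)$ is distributed as $Y_{p'}$ with
$$p'=p+\mu\,\frac{|Q|-2\ell}{3\ell}.$$
If the formula is satisfiable, some vertex cover has $p'=p$. The instance is then feasible with probability at least $2/3$. Otherwise every vertex cover has $p'\ge p+\epsilon$. A union bound then shows that the instance is feasible with probability at most $2^{3\ell-\kappa\sigma}\le1/3$.

The random choices do not depend on the formula. There are $2^{O(L\log L)}$ formulas with $L$ clauses on $3L$ variables. By the Chernoff bound and a union bound, we can fix $O(L\log L)$ outcomes of the random choices whose majority answer is correct for all these formulas. The required circuit computes $H$, evaluates one copy of the feasibility circuit for each outcome, and takes the majority. $\square$

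For example, if 3-SAT with $L$ clauses needs circuits of size $2^{L^{1-o(1)}}$, then every matroid needs feasibility circuits of size $2^{\sigma^{1-o(1)}}$. For linear matroids, Theorem 4 gives time $2^{O(\sigma\log(m/\sigma))}m^{O(1)}$.

## 5. Complexity and polynomially solvable cases

We first consider classes with no closure property.

**Corollary 12.** *Assume that for some $\delta>0$ and all sufficiently large $L$, 3-SAT with $L$ clauses needs circuits of size at least $2^{L^\delta}$. Let $\mathcal C$ be any class of connected graphs, or of matroids given by matrices over a fixed finite field. Then feasibility on $\mathcal C$ can be decided in time $2^{(\log m)^{O(1)}}$ if and only if $\sigma\le(\log m)^{O(1)}$ on $\mathcal C$. It can be decided in time $2^{m^{o(1)}}$ if and only if $\sigma\le m^{o(1)}$ on $\mathcal C$.*

*Proof.* Sufficiency follows from Theorem 4. Conversely, an algorithm with running time $\tau(m)\ge m$ gives every member of $\mathcal C$ a feasibility circuit of size $\tau(m)^{O(1)}$. By Theorem 11 and the assumption, this size is at least $2^{\sigma^{\delta/2}}$ once $\sigma$ is large. Hence $\sigma=O\bigl((\log\tau(m))^{2/\delta}\bigr)$. $\square$

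For minor-closed classes we use the following result of Geelen and Nelson.

**Theorem 13.** [8, Theorem 3.5] *Let $k\ge2$ and $g(n)=4^{k(k4^k)^n}$. Let $A$ and $B$ be disjoint bases of a matroid of rank at least $g(n)$ with no $U_{k,2k}$ minor. Then the matroid has an $nU_{1,2}$ minor in which the remaining elements of $A$ form a basis, and so do those of $B$.*

**Theorem 14.** *Let $\mathcal C$ be a minor-closed class of linear matroids. If for some $k\ge2$ it contains neither $kU_{1,3}$ nor $U_{k,2k}$, then feasibility on $\mathcal C$ is decidable in polynomial time, and the problem with nonnegative costs has a polynomial time approximation algorithm with ratio $2$. Otherwise feasibility on $\mathcal C$ is NP-hard.*

*Proof.* Suppose $\mathcal C$ contains neither matroid. By Theorem 4 it suffices to show that $\sigma<g(g(k))$ on $\mathcal C$. If not, some $M\in\mathcal C$ of rank at least $g(g(k))$ has disjoint bases $B_1,B_2,B_3$.

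Apply Theorem 13 to $M|(B_1\cup B_2)$ with $n=g(k)$, choosing the deleted set to be coindependent. We obtain $K\subseteq B_1\cup B_2$ and bases $B_1'\subseteq B_1$ and $B_2'\subseteq B_2$ of $M/K$, of size $g(k)$, that are matched in parallel pairs. The set $B_3$ spans $M/K$, so it includes a basis $B_3'$.

Apply Theorem 13 to $(M/K)|(B_1'\cup B_3')$ with $n=k$. After a further contraction inside $B_1'\cup B_3'$, there are $k$ independent elements of $B_1'$ with parallel partners in $B_3'$. Their partners in $B_2'$ are still parallel to them. This is a $kU_{1,3}$ minor, a contradiction.

In the other case, being minor-closed, $\mathcal C$ contains $kU_{1,3}$ for all $k$ or $U_{k,2k}$ for all $k$. Feasibility on $kU_{1,3}$ includes 3-SAT with $k$ clauses, as in case (i) of the proof of Theorem 11. Feasibility on $U_{k,2k}$ asks whether the conflict graph has a stable set containing half of its nodes. Both problems are NP-hard. $\square$

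Over a fixed finite field, $U_{k,2k}$ is not representable when $k$ is large. There the matroids $kU_{1,3}$ are the only obstruction.

## 6. Concluding Remarks

The cactus theorem of [18] is the case $\sigma=0$ of a general statement. On every linear matroid, feasibility under conflict constraints can be settled by searching over $O((\sigma+1)\log m)$ bits, and it can express 3-SAT with nearly $\sigma$ clauses.

The factor $\log m$ reflects a real difference between matroids with the same sunflower number. On $\sigma U_{1,q}$ with $q\ge3$, feasibility is the multicoloured stable set problem, which is W[1]-hard with parameter $\sigma$. On $U_{m-2\sigma,m}$ with $m\ge3\sigma$, it asks for a vertex cover of size $2\sigma$ and takes time $4^\sigma m^{O(1)}$. We have therefore not determined which classes without a closure property admit polynomial, as opposed to quasi-polynomial, algorithms. It is also open whether the reduction of Theorem 11 can be made uniform.
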